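# Backtracking Attractors of Majority Dynamics: Full Entropy, and Exactness Away from Discontinuous Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backtracking dynamical cavity method studies a dynamical system through the configurations that reach an attractor within $p$ steps. For fixed $p$ these configurations are atypical, and the method assumes that they describe the typical dynamics as $p\to\infty$. We prove this for synchronous majority dynamics on random $d$-regular graphs, for every $d\ge3$, with always-stay tie-breaking when $d$ is even. Attractors of length one and two are counted together. At every initial magnetization in $(-1,1)$, the entropy of the backtracking attractors tends to the full entropy. Indeed, changing a fraction $\varepsilon$ of the spins of a typical configuration makes its entire transient end within a time independent of the system size. At every initial magnetization where the limiting magnetization on the tree is continuous, hence at all but countably many, typical backtracking attractors and global maximizers of the Bethe entropy converge to the law of the true dynamics. No assumption of replica symmetry is needed.

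## I. Introduction

Cavity methods describe a bounded number of time steps of a dynamics on a sparse random graph. Attractors are reached after a time that diverges with the number $n$ of vertices, so they lie outside this description. Behrens, Hudcová and Zdeborová [1] proposed to count only the trajectories that enter an attractor within $p$ steps, and then to let $p$ grow. This is the backtracking dynamical cavity method (BDCM). It has since been applied to graph cellular automata [2] and to rare initializations [3]. Its use for typical behaviour rests on two questions, which were answered numerically in [1].

*Question 1:* Does the entropy of the configurations with transient at most $p$ tend to the entropy of all configurations?

*Question 2:* As $p\to\infty$, do these configurations, and the replica symmetric formula used to count them, reproduce the attractor reached from a typical configuration?

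Neither answer follows from local convergence to a tree. For every fixed $p$, a positive fraction of the vertices of a typical configuration is still active at time $p$, whereas a backtracking attractor must have no active vertex at all. Removing one late change of state can create others, and a small active set might start a macroscopic avalanche much later.

We answer both questions for the majority rule at odd degree and for the always-stay rule at even degree. The answer to Question 1 is yes at every initial magnetization in $(-1,1)$. The answer to Question 2 is yes wherever the limiting magnetization on the tree is continuous, provided the formula is evaluated at its global maximum. Where that magnetization jumps, the values on both sides have full entropy. This justifies, for discontinuous transitions, the entropy-crossing criterion of [1].

The main idea is to exhaust the avalanches before trying to stop the dynamics. We freeze a small set of vertices at $+1$, chosen to maximize the number of eventually positive spins minus a price per frozen vertex. By optimality, any further freezing has an essentially linear effect. The remaining active region is then nearly a forest and can be cut into bounded pieces. Monotonicity and a cavity argument show that a vertex can be frozen forever by changing boundedly many initial spins.

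The period-two property on finite graphs is due to Goles and Olivos [4]. Kanoria and Montanari [5] developed the forward dynamical cavity method on the tree, and we use their driven half-trees. Benjamini et al. [6] proved the period-two property on the tree, showed that most vertices of a random regular graph become periodic at least temporarily, and asked whether the final state is local. Gärtner and Zehmakan [7] showed that small sets cannot take over a random regular graph of large degree. Cooley, Lee and Ravelomanana [8] excluded late avalanches for message passing over a finite alphabet, assuming a stable fixed point. None of these results bounds the number of configurations whose transient is bounded. Our proofs borrow the penalized optimization of Ekeland [9], the comparison of perturbations of Aizenman and Grimmett [10], and Riordan's use of robust events [11].

## II. Setting and Notation

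Fix $d\ge3$. Let $G=(V,E)$ be the $d$-regular configuration model on $n$ vertices, with edges and neighbours counted with multiplicity. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cn}$ for some $c>0$ and all large $n$. Such statements also hold for the uniform simple graph, because $G$ is simple with probability bounded away from zero [12].

Configurations $x\in\{\pm1\}^V$ evolve from $x^0=x$ by $x^{t+1}=F(x^t)$, where

$$[F(x)]_v=\operatorname{sign}\Big(\kappa x_v+\sum_{u\in\partial v}x_u\Big),\qquad \kappa=\begin{cases}0,& d\text{ odd},\\ 1,& d\text{ even}.\end{cases}\tag{1}$$

The argument of the sign is an odd integer, and $F$ is monotone. A vertex with at least $k=\lceil d/2\rceil$ agreeing neighbours keeps its state.

A vertex $v$ *flips at time $t$* if $x_v^{t+2}\ne x_v^t$. The *transient* $\tau(x)$ is the first time at which no vertex flips. Configurations with $\tau\le p$ correspond bijectively to the $(p/2)$ backtracking attractors of [1], which include those ending in a fixed point.

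For $m\in(-1,1)$, let $\mathbb P_m$ denote i.i.d. spins of mean $m$. Let $\Omega_m$ be the set of configurations with $\lfloor n(1+m)/2\rfloor$ positive spins, and put

$$H(m)=\lim_{n\to\infty}\tfrac1n\log|\Omega_m|,\qquad \mathcal N_p(m)=\#\{x\in\Omega_m:\tau(x)\le p\}.$$

Since $\mathbb P_m(\Omega_m)$ is of order $n^{-1/2}$, a statement that holds w.o.p. under $\mathbb P_m$ also holds w.o.p. for uniform $x\in\Omega_m$.

The *star* of a vertex is its whole trajectory together with those of its $d$ neighbours. Let $\alpha(x)$ be the empirical law of the stars. It determines the attractor's magnetization $m_{\rm attr}$, averaged over the cycle, as well as its energy and its fraction of rattlers. We write $\|\cdot\|$ for total variation distance.

On the $d$-regular tree under $\mathbb P_m$, every vertex flips finitely often almost surely [6, Theorem 1]. Let $\alpha_m$ be the law of the star of the root $o$. For $i\in\{0,1\}$, let $q_i(m)$ be the probability that $o$ is $+$ at all large times of parity $i$. The limiting magnetization is

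$$\mu(m)=q_0(m)+q_1(m)-1 .$$

It is odd and nondecreasing, so it has at most countably many discontinuities.

To define the replica symmetric prediction, consider the stars $(\underline x;\underline y_1,\dots,\underline y_d)$ whose trajectories are 2-periodic from time $p$ on and whose centre obeys (1). Let $\mathcal P_p$ be the set of laws $\pi$ on these stars for which the edge marginal $\bar\pi$, the law of $(\underline x,\underline y_I)$ with $I$ uniform, is symmetric under exchanging its two arguments. With Ent denoting Shannon entropy, put

$$\Phi(\pi)=\operatorname{Ent}(\pi)-\tfrac d2\operatorname{Ent}(\bar\pi),\qquad s_p(m)=\max\{\Phi(\pi):\pi\in\mathcal P_p,\ \mathbb E_\pi x^0=m\}.\tag{2}$$

Here $\Phi$ is the Bethe entropy. The BDCM equations of [1] are its stationarity conditions, by the usual correspondence with belief propagation [13].

## III. Exactness of Backtracking

### a. Results

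**Theorem 1.** *Let $m\in(-1,1)$. For all sufficiently small $\varepsilon>0$ and every $p\ge\exp(\varepsilon^{-2})$:*

1. *W.o.p. over $G$ and a uniform $x\in\Omega_m$, there is $x'\in\Omega_m$ with $\tau(x')\le p$ that differs from $x$ in at most $\varepsilon n$ spins.*
2. *W.o.p. $\mathcal N_p(m)\ge e^{n(H(m)-\varepsilon)}$. Moreover, $H(m)-\varepsilon\le s_p(m)\le H(m)$.*

**Theorem 2.** *Let $\mu$ be continuous at $m\in(-1,1)$, and let $\varepsilon>0$. There is $p_0$ such that:*

1. *W.o.p. $\|\alpha(x)-\alpha_m\|\le\varepsilon$, for $x$ drawn from $\mathbb P_m$ or uniformly from $\Omega_m$.*
2. *For $p\ge p_0$, w.o.p. all but an exponentially small fraction of the $\mathcal N_p(m)$ backtracking attractors satisfy $\|\alpha(x)-\alpha_m\|\le\varepsilon$.*
3. *For $p\ge p_0$, every maximizer $\pi$ in (2) satisfies $\|\pi-\alpha_m\|\le\varepsilon$.*

The first part of Theorem 2 concerns the forward dynamics. Its exponential rate is what allows us to condition on the rare event $\tau\le p$.

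### b. Tools

The following four statements are proved in the appendices. Put $D=2(d+1)$.

**Lemma 3.** *Let $C\subset V$. Suppose that no neighbour of $C$ outside $C$ flips at times $a\le t<b$. Then at most $D|C|$ flips occur in $C$ at these times. If $b-a>D|C|$, no vertex of $C$ flips at time $b-1$.*

Call $W\subset V$ *$K$-closed* if every non-backtracking walk of length at most $K$ with both ends in $W$ stays in $W$.

**Lemma 4.** *Let $K\ge2$, $\gamma,\varepsilon>0$ and $\delta_K=2^{-(d+5)K}$.*

*(a) W.o.p. every set $S$ of at most $\delta_Kn$ vertices spans at most $(1+1/K)|S|+\gamma n$ edges.*

*(b) Give the vertices i.i.d. labels, and fix a bounded function of the labelled ball of some fixed radius. W.o.p. its average over the vertices is within $\varepsilon$ of its expectation on the tree.*

*(c) There is $\varepsilon'>0$ such that w.o.p. every set of at most $\varepsilon'n$ vertices lies in a $K$-closed set of at most $\varepsilon n$ vertices.*

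A *half-tree* is a rooted tree in which every vertex has $d-1$ children. Its root receives an input trajectory $y$ in place of the missing neighbour. Its *response* is the map $\varphi$ sending $y$ to the trajectory of the root. Responses are ordered pointwise.

The dynamics on $G$ lifts to the universal cover, which is the $d$-regular tree. Thus every directed edge $e$ of $G$ carries a half-tree, rooted at the tail of $e$, and a response $\varphi_e$. The trajectories in a ball of the cover are increasing functions of its initial spins and of the responses entering it.

**Proposition 5.** *Let $-1<m'<m<1$ and $|\mu(m')|<1$. Let $\mathcal A$ be an increasing event of the initial spins in a ball of fixed radius and of the responses entering that ball. For every $\varepsilon>0$, w.o.p. under $\mathbb P_m$, the proportion of vertices at which $\mathcal A$ holds in the cover is at least $\mathbb P_{m'}(\mathcal A)-\varepsilon$. Here $\mathbb P_{m'}(\mathcal A)$ is computed on the tree.*

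To *paint* a set is to make its initial spins $+$. A vertex is *frozen* if it is $+$ at all times. Write $B_r(z)$ for the ball of radius $r$ around $z$; it has at most $d^{r+1}$ vertices.

**Lemma 6.** *On the tree under $\mathbb P_0$, painting $B_r(o)$ freezes $o$ except with probability at most $\varepsilon_r=C_0\exp(-c_02^r)$, where $C_0,c_0>0$ depend only on $d$.*

### c. Ending the transient

Call a configuration on $G$ *$r$-pinnable* if, for every vertex $z$, painting $B_r(z)$ freezes $z$.

**Proposition 7.** *There is $C_1=C_1(d)$ such that, for each integer $\lambda\ge1$, w.o.p. $G$ has the following property. For every $r$ and every $r$-pinnable configuration, one can paint at most $3n/\lambda$ balls of radius $r$ so that the result has $\tau\le e^{C_1\lambda}$.*

*Proof.* Set

$$K=8\lambda,\quad \delta=\delta_K/6,\quad \gamma=\delta/(2\lambda),\quad L=\lceil\lambda D/\delta\rceil,\quad \ell=L+DdK+2,$$

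and assume that $G$ satisfies Lemma 4(a). Let $x^t(Z)$ be the trajectory after painting $B_r(z)$ for all $z\in Z$. It is increasing in $Z$, and the vertices of $Z$ are frozen.

*Step 1: exhausting the avalanches.* Let $A_T(Z)$ be the set of pairs $(v,i)$ such that $x^t_v(Z)=+$ for all $t\ge T$ of parity $i$. Define

$$M_T=\max_{Z\subset V}\big(|A_T(Z)|-\lambda|Z|\big).$$

This sequence is nondecreasing and lies in $[0,2n]$. Hence some $T\le(\lceil2/\delta\rceil-1)\ell$ satisfies $M_{T+\ell}\le M_T+\delta n$. Fix this $T$ and a maximizer $Z_0$ for $M_T$, and put $A=A_T(Z_0)$. Since $M_T\ge0$, we have $|Z_0|\le2n/\lambda$.

Let $U(Z)$ be the set of pairs $(v,i)$ such that $x_v^t(Z)=+$ for some $t\in[T+L,T+\ell]$ of parity $i$. We claim that for every $Z$ there is a set $Q$ with

$$|Q|\le Dn/L,\qquad U(Z)\subset A_{T+\ell}(Z\cup Q).\tag{3}$$

By Lemma 3 with $C=V$, there is a time $s\in[T,T+L)$ at which at most $Dn/L$ vertices flip in $x^t(Z)$. Let $Q$ be the set of these vertices. Start a process $z^t$ at time $s$ from $x^s(Z)$, holding $Q$ at $+$ from time $s$ on. Monotonicity gives

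$$x^t(Z)\le z^t\le x^t(Z\cup Q)\qquad(t\ge s).$$

Outside $Q$ we have $z^{s+2}\ge x^{s+2}(Z)=x^s(Z)=z^s$, and on $Q$ both $z^{s+2}$ and $z^s$ are $+$. Therefore $z^{t+2}\ge z^t$ for all $t\ge s$. A spin that is $+$ in $x^t(Z)$ at a time $t\ge s$ is thus $+$ in $x^{t'}(Z\cup Q)$ at all times $t'\ge t$ of the same parity. This proves (3).

For $Y\subset V$ we have $A\subset U(Z_0\cup Y)$, and (3) gives

$$|U(Z_0\cup Y)|\le M_{T+\ell}+\lambda\big(|Z_0|+|Y|+Dn/L\big)\le|A|+\lambda|Y|+2\delta n .$$

Let $W(Y)$ be the set of vertices that occur in $U(Z_0\cup Y)\setminus A$. It is increasing in $Y$, and

$$|W(Y)|\le\lambda|Y|+2\delta n.\tag{4}$$

In $x^t(Z_0\cup Y)$, a vertex outside $W(Y)$ does not flip at times $T+L\le t<T+\ell-1$. Indeed, on each parity it is either always $+$ or always $-$ during $[T+L,T+\ell]$.

*Step 2: cutting the active region.* Start from $Y_0=\varnothing$. Given $Y_j$, we partition $W_j=W(Y_j)$ into connected *clusters*. A cluster is *large* if it has at least $K$ vertices. Treat each component of the graph induced on $W_j$ as follows.

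- If it contains large clusters from the previous stage, grow them one vertex at a time until they cover it.
- Otherwise, make it a single cluster.

Then split clusters until each has fewer than $dK$ vertices, always splitting a cluster into two large ones. To do this, root a spanning tree of the cluster at a leaf and detach the subtree of a deepest vertex whose subtree has at least $K$ vertices. That subtree has at most $(d-1)K$ vertices, so at least $K$ remain.

A *cut edge* is an edge joining two different clusters. Let $Y_{j+1}$ be the set of endpoints of cut edges. A cluster that is not large is a whole component, so cut edges join large clusters. Large clusters are never merged, so a cut edge remains one at later stages. Thus $Y_j$ and $W_j$ increase with $j$.

Suppose $|W_j|\le6\delta n$, which holds for $j=0$ by (4). There are at most $|W_j|/K$ large clusters, and each cluster $C$ spans at least $|C|-1$ edges. Lemma 4(a), applied to the union of the large clusters, bounds the number of cut edges by $2|W_j|/K+\gamma n$. Hence

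$$|Y_{j+1}|\le\frac{|W_j|}{2\lambda}+\frac{\delta n}{\lambda}\le\frac{4\delta n}{\lambda},\qquad |W_{j+1}|\le\lambda|Y_{j+1}|+2\delta n\le6\delta n .$$

By induction these bounds hold at every stage. The sequence $Y_j$ therefore stabilizes at a set $Y$ with $|Y|\le n/\lambda$.

*Step 3: termination.* Consider $x^t(Z_0\cup Y)$. Each outside neighbour of a cluster either lies outside $W(Y)$ or is a frozen endpoint of a cut edge. In both cases it does not flip at times $T+L\le t<T+\ell-1$. This interval contains more than $DdK$ times. By Lemma 3, no vertex of any cluster flips at time $T+\ell-2$, and neither does any vertex outside $W(Y)$. Thus $\tau\le T+\ell\le\lceil2/\delta\rceil\ell\le e^{C_1\lambda}$. ∎

### d. Proof of Theorem 1

By symmetry assume $m\ge0$. Draw $x$ from $\mathbb P_m$ and put $\zeta=\varepsilon^{3/2}$. Choose the least $r$ with $2d^{r+2}\varepsilon_r\le\zeta$. Then $r=O(\log\log(1/\varepsilon))$. We modify $x$ in four stages.

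First, raise spins independently to obtain the law $\mathbb P_{m+\zeta}$. W.o.p. this changes at most $\zeta n$ spins.

Second, call $z$ *bad* if painting $B_r(z)$ does not now freeze $z$. Painting $B_r(z)$ in $G$ paints at least the corresponding ball of the cover. Since $\mu(0)=0$, Proposition 5 with $m'=0$ and Lemma 6 show that w.o.p. at most $2\varepsilon_rn$ vertices are bad. Paint $B_{r+1}(z)$ for every bad $z$, which changes at most $\zeta n$ spins. Each bad vertex now starts at $+$, and each of its neighbours is bad or frozen. By induction on time, all bad vertices are frozen. The configuration is therefore $r$-pinnable.

Third, apply Proposition 7 with $\lambda=\lceil3d^{r+1}/\zeta\rceil$. This changes at most $\zeta n$ spins. Since $\lambda=\varepsilon^{-3/2-o(1)}$, the transient is now at most $\exp(\varepsilon^{-2})$ for small $\varepsilon$.

Fourth, restore the magnetization. By Lemma 4(b), w.o.p. $x$ contains $c_mn$ disjoint monochromatic tree balls of radius 2 of each sign, where $c_m>0$ can be chosen locally uniformly in $m$. The positive balls survive the first three stages. Reversing the centres of any number of these balls leaves the configuration at time 1 unchanged. For $3\zeta\le c_m$ we can therefore restore the original number of positive spins.

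We have changed at most $6\zeta n$ spins in total. Conditioning on $\Omega_m$ proves part 1.

By Markov's inequality, w.o.p. $G$ is such that the construction succeeds for at least half of $\Omega_m$. A Hamming ball of radius $6\zeta n$ contains at most $e^{\varepsilon n/2}$ configurations when $\varepsilon$ is small. This gives the bound on $\mathcal N_p(m)$.

It remains to bound $s_p(m)$. Suppose that $\pi\in\mathcal P_p$, that $n\pi$ is integer-valued, and that the numbers $dn\bar\pi(\underline x,\underline x)$ are even. These conditions hold for every empirical law with $\tau\le p$. There are $e^{n\operatorname{Ent}(\pi)+O(\log n)}$ ways to assign the stars to the vertices. By Stirling's formula, the random pairing is consistent with a given assignment with probability $e^{-(dn/2)\operatorname{Ent}(\bar\pi)+O(\log n)}$. Therefore

$$\mathbb E\,\#\{x:\alpha(x)=\pi\}=e^{n\Phi(\pi)+O(\log n)}.\tag{5}$$

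There are polynomially many empirical laws. The lower bound on $\mathcal N_p(m)$ and compactness of $\mathcal P_p$ thus give $s_p(m)\ge H(m)-\varepsilon$.

For the upper bound, put $\Lambda_m(\pi)=\mathbb E_\pi\log\frac{1+mx^0}{2}$. By (5), for $x$ drawn from $\mathbb P_m$,

$$\mathbb P\big(\alpha(x)=\pi\big)=e^{n(\Phi(\pi)+\Lambda_m(\pi))+O(\log n)}.\tag{6}$$

Every rational $\pi\in\mathcal P_p$ meets the integrality conditions for infinitely many $n$, and rational points are dense in the rational polytope $\mathcal P_p$. Hence $\Phi+\Lambda_m\le0$ on $\mathcal P_p$. When $\mathbb E_\pi x^0=m$ we have $\Lambda_m(\pi)=-H(m)$, so $s_p(m)\le H(m)$. ∎

### e. Proof of Theorem 2

We first show that for every $\xi>0$ and all large $T$,

$$\text{w.o.p. under }\mathbb P_m,\text{ at most }10\xi n\text{ vertices ever flip at a time }t\ge T.\tag{7}$$

Suppose $|\mu(m)|<1$. By continuity, choose $m'<m<m''$ with $|\mu(m')|,|\mu(m'')|<1$ and $\mu(m'')-\mu(m')\le\xi$. Then $q_i(m'')-q_i(m')\le\xi$ for both $i$. For large $T$, the event that $o$ is $+$ at all times $t\ge T$ of parity $i$ has $\mathbb P_{m'}$-probability at least $q_i(m')-\xi$. The corresponding event for $-$ has $\mathbb P_{m''}$-probability at least $1-q_i(m'')-\xi$. Proposition 5 and its mirror image show that w.o.p. all but $5\xi n$ vertices are constant on parity $i$ from time $T$ on. This gives (7).

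Suppose instead that $\mu(m)=1$; the case $\mu(m)=-1$ is symmetric. For large $T$, Lemma 4(b,c) shows that w.o.p. the negative vertices at time $T$ lie in a 2-closed set $W$ of size at most $\xi n$. A vertex outside $W$ has at most one edge into $W$. Since $d-1\ge k$, all vertices outside $W$ stay positive forever, and (7) follows again.

Now cut the trajectories at time $T+1$ and continue them with period two. By (7), this changes $\alpha(x)$ by at most $10(d+1)\xi$. By Lemma 4(b), the truncated empirical law concentrates w.o.p. around the truncation of $\alpha_m$. The latter tends to $\alpha_m$ as $T\to\infty$. This proves part 1.

Let $e^{-cn}$ bound the failure probabilities in part 1. By Markov's inequality, w.o.p. at most $e^{n(H(m)-c/2)}$ configurations in $\Omega_m$ have $\|\alpha(x)-\alpha_m\|>\varepsilon$. By Theorem 1, w.o.p. $\mathcal N_p(m)\ge e^{n(H(m)-c/4)}$ for large $p$. This proves part 2.

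Finally, part 1 and (6) give $\Phi(\pi)+\Lambda_m(\pi)\le-c$ for every rational $\pi\in\mathcal P_p$ with $\|\pi-\alpha_m\|>\varepsilon$. By density, the same holds for all such $\pi$. The constant $c$ does not depend on $p$, whereas $s_p(m)\to H(m)$. For large $p$, no such $\pi$ can be a maximizer in (2). ∎

## IV. Applications

### A. Transitions as crossings of entropies

Call $a\in[-1,1]$ *dominant at $m$* if the following holds. For every $\varepsilon>0$ there is $p$ such that w.o.p. at least $e^{n(H(m)-\varepsilon)}$ configurations in $\Omega_m$ have $\tau\le p$ and $|m_{\rm attr}-a|\le\varepsilon$.

**Corollary 8.** *For every $m\in(-1,1)$, the smallest and largest dominant values are the one-sided limits $\mu(m-)$ and $\mu(m+)$. In particular, there is more than one dominant value exactly when $\mu$ jumps at $m$.*

*Proof.* Let $m_1>m$ be a continuity point. By monotone coupling and Theorem 2, for every $\varepsilon>0$, w.o.p. a uniform element of $\Omega_m$ has $m_{\rm attr}\le\mu(m_1)+\varepsilon$. Markov's inequality shows that no value above $\mu(m_1)$ is dominant. Letting $m_1\downarrow m$ excludes all values above $\mu(m+)$.

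Conversely, fix $\varepsilon>0$ and take a continuity point $m_1>m$ sufficiently close to $m$. For large $p$, Theorems 1 and 2 give w.o.p. at least $e^{n(H(m)-\varepsilon/2)}$ configurations in $\Omega_{m_1}$ with $\tau\le p$ and $|m_{\rm attr}-\mu(m+)|\le\varepsilon$. We may also require the monochromatic balls used in Section III d. Their absence is exponentially unlikely, so the proof of part 2 of Theorem 2 applies to it.

Reversing $(m_1-m)n/2+O(1)$ centres maps these configurations into $\Omega_m$ without changing them at any positive time. This map is at most $e^{\varepsilon n/2}$-to-one when $m_1$ is close to $m$. Thus $\mu(m+)$ is dominant. The argument for $\mu(m-)$ is symmetric. ∎

### B. Energy of the antiferromagnetic quench

The antiferromagnetic rule replaces $\sum x_u$ by $-\sum x_u$ in (1). It is not monotone, and our result for it is conditional. Let $\alpha^{\rm AF}$ be obtained from $\alpha_0$ by reversing the trajectories of the neighbours.

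**Corollary 9.** *Assume that $\mu$ is continuous at $0$. For the antiferromagnetic rule and uniform $x\in\Omega_0$, the law $\alpha(x)$ converges to $\alpha^{\rm AF}$ in probability. As $p\to\infty$, the antiferromagnetic version of (2) at $m=0$ tends to $\log2$, and its maximizers converge to $\alpha^{\rm AF}$. Their attractor energy therefore converges to the limiting energy of the quench.*

*Proof.* On the bipartite double cover of $G$, the spins $\tilde x_{(v,s)}=sx_v$, with $s=\pm1$, follow (1). Lemma 4(b) holds there under $\mathbb P_0$, because uniform spins are invariant under sign changes. Lemma 4(c) holds because the preimage of a $K$-closed set is $K$-closed. These are the only properties of $G$ used in Proposition 5 and in part 1 of Theorem 2. Hence $\|\alpha(x)-\alpha^{\rm AF}\|\le\varepsilon$ w.o.p. for every $\varepsilon>0$.

Let $\pi_p$ be a ferromagnetic maximizer at $m=0$, and let $\pi'_p$ be its global spin reversal. Theorem 2 gives $\|\pi_p-\pi_p'\|\to0$. The Jensen–Shannon divergence of two laws is at most $\log2$ times their total variation distance [14]. Together with concavity of entropy, this gives

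$$\Phi\big(\tfrac12(\pi_p+\pi'_p)\big)\ge\Phi(\pi_p)-\tfrac d2\log2\,\|\pi_p-\pi_p'\|\longrightarrow\log2 .$$

Reverse the neighbours in this mixture. The result obeys the antiferromagnetic rule and has the same value of $\Phi$. Its edge marginal is symmetric, because the mixture is invariant under spin reversal. The upper bound $\log 2$ and the convergence of maximizers now follow from (6), as in Section III. ∎

## V. Conclusion

For the majority and always-stay rules, the backtracking attractors exhaust the entropy at every initial magnetization in $(-1,1)$. Away from the jumps of $\mu$, they describe the true dynamics as $p\to\infty$. The global maximum of the Bethe entropy does so as well, whether or not replica symmetry holds at finite $p$.

Several questions remain. We do not locate the jumps of $\mu$ or prove its continuity at $0$, so Corollary 9 is conditional. The always-change rule is not covered, because it is not monotone. We do not separate fixed points from 2-cycles, as the energy tables of [1] do. Finally, we do not show that a numerical iteration of the BDCM equations finds the global maximum in (2).

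## Appendix A: Lyapunov function and graph estimates

*Proof of Lemma 3.* We localize the argument of [4]. Let $w$ be the adjacency matrix plus $\kappa$ times the identity. Put

$$\mathcal L_t=\sum w_{uv}x_u^{t+1}x_v^t,$$

where the sum is over ordered pairs with $u\in C$ or $v\in C$. Then $|\mathcal L_t|\le D|C|$. By symmetry of $w$,

$$\mathcal L_{t+1}-\mathcal L_t=\sum w_{uv}(x_u^{t+2}-x_u^t)x_v^{t+1}.$$

For $a\le t<b$, only flipping vertices $u\in C$ contribute. Each contributes $2|\sum_vw_{uv}x_v^{t+1}|\ge2$. This proves the first claim.

If $b-a>D|C|$, some time in $[a,b)$ has no flip in $C$. A vertex can flip at time $t+1$ only if it or one of its neighbours flips at time $t$. The second claim follows. ∎

*Proof of Lemma 4.* (a) Let $|S|=s\le\delta_Kn$, and reveal the partners of the half-edges of $S$ one at a time. Each lands in $S$ with conditional probability at most $2s/n$. The probability that some set of size $s$ spans more than $(1+1/K)s$ edges is therefore at most

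$$\Big[\frac{en}{s}\,2^d\Big(\frac{2s}{n}\Big)^{1+1/K}\Big]^s\le e^{-s}.$$

Sum this over $s\ge\gamma n/d$. Smaller sets span at most $\gamma n$ edges.

(b) A ball of fixed radius is a tree with probability $1-o(1)$. Changing one label or switching two edges changes the sum over the vertices by $O(1)$. The Azuma–Hoeffding inequality for labels and pairings gives the claim [12].

(c) Start from a set $W_0$ of size at most $\varepsilon'n$. While the current set $W$ is not $K$-closed, add the vertices of a violating walk. If a step adds $j\le K$ vertices, it adds at least $j+1$ edges. Indeed, each new vertex has degree at least two in the walk, and the walk meets $W$. After $N$ steps, (a) with parameters $2K$ and $\gamma=\varepsilon'$ gives

$$N-|W_0|\le\frac{|W_0|+KN}{2K}+\varepsilon'n,$$

as long as $|W|\le\delta_{2K}n$. This forces $N\le5\varepsilon'n$. Taking $(1+6K)\varepsilon'\le\min(\varepsilon,\delta_{2K})$ ensures that the process stops at a set of size at most $\varepsilon n$. ∎

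## Appendix B: Proof of Proposition 5

### a. Responses and marks

Let $\mathcal R$ be the set of monotone maps $\varphi:\{\pm1\}^{\mathbb N}\to\{\pm1\}^{\mathbb N}$ for which $\varphi(y)_t$ depends only on $y_0,\dots,y_{t-1}$. It is a compact metrizable lattice. Its extreme elements $\top$ and $\bot$ have the constant outputs $+$ and $-$.

A vertex with initial spin $\sigma$, whose children have responses $\varphi_1,\dots,\varphi_{d-1}$, has the response $y\mapsto z$ given by

$$z_0=\sigma,\qquad z_{t+1}=\operatorname{sign}\Big(\kappa z_t+y_t+\sum_i\varphi_i(z)_t\Big).\tag{8}$$

This recursion is monotone. After $j$ levels, the output before time $j$ does not depend on the responses placed at depth $j$.

For laws on $\mathcal R$, write $\nu\succeq\nu'$ if $\nu(\mathcal U)\ge\nu'(\mathcal U)$ for all Borel up-sets $\mathcal U$. This order is preserved by (8) and by weak limits. An up-set is *nontrivial* if it contains $\top$ but not $\bot$.

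Mark each vertex independently with probability $h$, and hold marked vertices at $-$. Their response is $\bot$. Let $\nu_{m,h}$ be the law of the response of a half-tree, and let $R_{m,h}$ be the one-level recursion on laws. By the observation after (8), $R_{m,h}^j\nu\to\nu_{m,h}$ weakly for every $\nu$.

Marks do not affect the proof of Lemma 3. Together with Lemma 4(b), that lemma bounds by $D$ the expected number of flips of a vertex of the marked tree. If $\nu_{m,h}(\top)>0$, all vertices of a half-tree with constant input $+$ also flip finitely often almost surely. This is because, with positive probability and independently of the half-tree, the rest of the tree supplies that input. The same holds for $\bot$ and the input $-$.

### b. A small bias pays for the marks

**Lemma 10.** *If $|\mu(m')|<1$, then $\nu_{m',0}$ gives positive mass to $\top$ and to $\bot$. If also $m>m'$, then $\nu_{m,h}\succeq\nu_{m',0}$ for all small $h$.*

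*Proof.* With positive probability, $o$ is eventually $+$ on some parity. Some neighbour is then eventually $+$ on the other parity, so $q_0(m')$ and $q_1(m')$ are both positive. By Harris's inequality, $o$ is $+$ at all large times with positive probability. Painting a large ball shows that $o$ is frozen with positive probability.

Consequently a half-tree has, with positive probability, constant output $+$ under constant input $+$. A positive vertex whose $d-1\ge k$ children all have this property has response $\top$. The argument for $\bot$ is symmetric.

Put $\nu=\nu_{m',0}$. Apply two levels of (8) to i.i.d. responses of law $\nu$, coupling the spins at biases $m'$ and $m$ monotonically. With probability $c>0$, both of the following occur:

- The root and $k$ specified children have spin $-$ at bias $m'$ and spin $+$ at bias $m$.
- Each of these children receives $\top$ from $k-1$ of its own children and $\bot$ from another $k-1$.

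The second requirement is possible because $2(k-1)\le d-1$. On this event the $k+1$ vertices sustain their common initial state under every input. The root's response is thus $\bot$ at bias $m'$ and $\top$ at bias $m$. Hence $(R_{m,0}^2\nu)(\mathcal U)\ge\nu(\mathcal U)+c$ for every nontrivial up-set.

Marks on the $d$ vertices of these two levels change probabilities by at most $dh$. For $h\le c/d$ we obtain $R^2_{m,h}\nu\succeq\nu$. Iterating and passing to the limit proves the lemma. ∎

### c. Generic responses are simple

**Lemma 11.** *Suppose that $\nu_{m,h}(\top)>0$ for $0<h<h_0$. For almost every such $h$, the law $\nu_{m,h}$ is carried by a countable set. Moreover, almost surely there are only finitely many vertices whose additional marking changes the response of the root.*

*Proof.* Let $\mathcal B$ be an event that is decreasing in the marks, and let $f(h)$ be its probability. Call $u$ *pivotal* if $\mathcal B$ holds but fails once $u$ is marked. Adding independent marks with probability $s$ shows, for every finite set $S$, that

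$$f(h)-f\big(h+s(1-h)\big)\ge s(1-s)^{|S|}\sum_{u\in S}\mathbb P(u\text{ is pivotal}).$$

A monotone function is differentiable almost everywhere. Thus, for almost every $h$, the expected number of pivotal vertices is finite.

Apply this on the full tree to the two events that $o$ is eventually $+$ on a given parity. There is an automorphism exchanging $o$ with any vertex $u$. It follows that marking $o$ almost surely changes the limiting 2-cycle of only finitely many vertices.

Consider a half-tree hanging from $o$. With positive probability, independently of it, the opposite half-tree rooted at $o$ has response $\top$. On this event, marking $o$ changes the input of our half-tree from constant $+$ to constant $-$. Almost surely, therefore, these two inputs give different limits at only finitely many vertices.

Hence there are finite random $K$ and $T$ such that, from time $T$ on, each vertex at depth $K$ follows the same 2-cycle under both inputs. By monotonicity it follows that cycle under every input. The root's response is then determined by $K$, $T$, these cycles, and the spins and marks down to depth $K+T$. It therefore belongs to a countable set $\mathcal C$ that does not depend on $h$.

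For the last claim, apply the pivotal estimate to the countably many events that the root's response is at least $\varphi$, for $\varphi\in\mathcal C$. Then take $\varphi$ to be the root's response. ∎

### d. A robust lower bound with finitely many values

Fix $h>0$ for which Lemmas 10 and 11 both apply. Put $\nu=\nu_{m,h}$ and $c=h\nu(\top)>0$.

For an integer $K$, take as data the spins and marks at depths below $2K$ and given responses at depth $2K$. Let $\Psi_0$ be the resulting response of the root, with the root's own mark ignored. For a vertex $u$ of depth between $K$ and $2K$, recompute $\Psi_0$ with the response of $u$ replaced by $\bot$. Let $\Psi$ be the pointwise minimum over all such $u$. It is monotone in the responses at depth $2K$.

If those responses are i.i.d. with law $\nu$, then every nontrivial up-set satisfies

$$\mathbb P(\Psi_0\in\mathcal U)=\frac{\nu(\mathcal U)}{1-h}\ge\nu(\mathcal U)+c .$$

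By Lemma 11, we can fix $K$ so that $\mathbb P(\Psi\ne\Psi_0)\le c/2$.

Let $0<\xi\le c/(2d^{2K})$. Choose a finite set $\mathcal F\subset\mathcal R$ that contains $\top$ and $\bot$, is closed under pointwise maxima, and has $\nu(\mathcal F)\ge1-\xi$. Write $\lfloor\varphi\rfloor$ for the largest element of $\mathcal F$ below $\varphi$. Let $\rho$ be the image of $\nu$ under this monotone rounding, so that $\|\rho-\nu\|\le\xi$.

Replacing $\nu$ by $\rho$ at depth $2K$ changes probabilities by at most $c/2$. The two losses of $c/2$ are covered by the margin $c$. We conclude that

$$\text{if the responses at depth }2K\text{ are i.i.d. with law }\rho,\text{ then }\operatorname{law}\lfloor\Psi\rfloor\succeq\rho.\tag{9}$$

Define messages on directed edges by $\eta^0_e=\top$ and $\eta^{j+1}_e=\lfloor\Psi\rfloor$, where $\Psi$ is evaluated on the half-tree of $e$ with the messages $\eta^j$ at depth $2K$. Each $\eta_e^j$ depends on a bounded neighbourhood, and the messages decrease with $j$. On the tree, (9) and induction give $\operatorname{law}(\eta^j_e)\succeq\rho$. Since $\mathcal F$ is finite, $\mathbb P(\eta^{j+1}_e\ne\eta_e^j)\to0$.

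### e. Transfer to the finite graph

Give $G$ auxiliary i.i.d. marks and compute the messages on its cover. The true responses $\varphi_e$ do not use these marks.

Choose $J$ large and write $\eta=\eta^J$. By Lemma 4(b,c), w.o.p. the tails of all edges with $\eta_e^{J+1}\ne\eta_e^J$ lie in a $6K$-closed set $W$ with $|W|\le\xi n/d^{K+1}$. Let $S$ be the set of directed edges whose half-tree meets $W$ at a depth below $K$. Then $|S|\le\xi n$. Put $\eta'_e=\bot$ on $S$ and $\eta'_e=\eta_e$ elsewhere.

We claim that $\eta'_e$ is at most the response obtained from $2K$ levels of (8), using the true spins and the messages $\eta'$ at depth $2K$. This is clear for $e\in S$.

Let $e\notin S$. Its tail is outside $W$, so $\eta_e=\eta_e^{J+1}\le\Psi(\eta)$. Consider the vertices of its half-tree that lie over $W$, have depth below $3K$, and have no ancestor over $W$. There is at most one such vertex, because the path joining two of them would contradict $6K$-closedness. If there is one, its depth is at least $K$.

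It follows that all messages at depth $2K$ that belong to $S$ lie at or below a single vertex $u$ of depth between $K$ and $2K$. This is the vertex just found, or its ancestor at depth $2K$. Replacing the response of $u$ by $\bot$ removes all dependence on these messages. By the definition of $\Psi$, and because marks only lower responses, the claim follows.

Iterate the claimed inequality. The output before time $2Kj$ does not depend on the responses at depth $2Kj$, so $\eta'_e\le\varphi_e$ for every $e$. In particular, w.o.p. $\varphi_e\ge\eta_e$ on all but $\xi n$ directed edges.

Finally, let $r$ be the radius in the definition of $\mathcal A$. Evaluate $\mathcal A$ with the messages $\eta$ in place of the responses. On the tree, the entering messages are independent of one another and of the spins in the ball. Their law dominates $\rho$, which is within $\xi$ of $\nu\succeq\nu_{m',0}$. The resulting event therefore has probability at least $\mathbb P_{m'}(\mathcal A)-d^{r+1}\xi$.

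This event is local, so its frequency in $G$ concentrates by Lemma 4(b). At most $d^{r+1}\xi n$ balls are entered by an edge of $S$. At all other vertices, the event implies $\mathcal A$. Taking $\xi$ small proves Proposition 5. ∎

## Appendix C: Proof of Lemma 6

Work under $\mathbb P_0$ without marks, and put $j=\lfloor d/2\rfloor$. Call a response *$i$-good* if its output is $+$ at all times of parity $i$ whenever its input is $+$ at all times of the other parity. Let $\beta_i(r)$ be the probability that a half-tree with its top $r$ levels painted is $i$-good. This probability is nondecreasing in $r$.

### a. Amplification

A positive vertex with at least $j$ children that are $(1-i)$-good is $i$-good. Indeed, by induction on time, these children and the input give it $j+1>d/2$ positive neighbours at each time of parity $1-i$. Hence

$$\beta_i(r+1)\ge g\big(\beta_{1-i}(r)\big),\qquad g(\beta)=\mathbb P\big(\operatorname{Bin}(d-1,\beta)\ge j\big).$$

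The function $g$ is at least the probability of a majority among an odd number, at least three, of independent votes. Thus $g(\beta)>\beta$ on $(1/2,1)$. Also $1-g(\beta)\le2^d(1-\beta)^2$, because failure requires at least $d-j\ge2$ unsuccessful trials.

Consequently, once some $\beta_i(r)$ exceeds $1/2$, both $1-\beta_0(r)$ and $1-\beta_1(r)$ decay doubly exponentially. A painted centre is frozen if all its branches are both 0-good and 1-good. It therefore suffices to find $i$ and $r$ with $\beta_i(r)>1/2$.

Write $\varphi(+)$ and $\varphi(-)$ for the outputs under the two constant inputs. By Lemma 10 and Appendix B a, they are almost surely eventually 2-periodic. Painting $r$ levels raises the response and makes the output $+$ before time $r$ under every input. Thus, for large $r$, an output that was eventually $+$ on a parity becomes $+$ at all times of that parity.

### b. Odd degree

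The output on one parity depends only on the input on the other parity. By spin symmetry and $\varphi(+)\ge\varphi(-)$, the output $\varphi(+)$ is eventually $+$ on parity $i$ with probability at least $1/2$. Hence $\lim_r\beta_i(r)\ge1/2$ for both $i$. Since $g(1/2)>1/2$ for odd $d$, one more level gives the required inequality.

### c. Even degree

The root has $2j-1$ children, and $k=j$. For each parity $i$, use their unpainted responses to define $a_i$ as follows:

- $a_i=1$ if a majority have $\varphi(-)$ eventually $+$ on parity $i$;
- $a_i=-1$ if a majority have $\varphi(+)$ eventually $-$ on parity $i$;
- $a_i=0$ otherwise.

By spin symmetry, $a=(a_0,a_1)$ has the same law as $-a$.

Paint sufficiently many levels. If $a_{1-i}=1$, then $j$ children are $(1-i)$-good, so the root is $i$-good. If $a_0,a_1\ge0$, the root is frozen under every input: as long as it has been positive, at least $k$ of its children are positive.

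Let $N(a)$ be the number of parities for which one of these two criteria makes the root good. If $a\ge0$ or $a\le0$ coordinatewise, one of $N(a)$ and $N(-a)$ equals 2. In the remaining cases $a=\pm(1,-1)$, both equal 1. Thus $N(a)+N(-a)\ge2$, and the sum equals 4 at $a=(0,0)$.

The value $(0,0)$ has positive probability. By Lemma 10, with positive probability $j-1$ children have response $\top$, another $j-1$ have response $\bot$, and the last child has spin $+$ and receives $j-1$ responses $\top$ and $j$ responses $\bot$. That child has $\varphi(+)\equiv+$, while $\varphi(-)$ is $-$ from time 1 on, so $a=(0,0)$. Therefore

$$\lim_{r\to\infty}\big(\beta_0(r)+\beta_1(r)\big)\ge\mathbb E N(a)>1,$$

and some $\beta_i(r)$ exceeds $1/2$. ∎
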